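# Stable Solvability and the Cone of Semicontinuity in Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the solvability of a vector optimization problem forces a nontrivial weighted sum of its criteria to be lower semicontinuous. The objective space is the dual of a separable Banach space with its weak-∗ topology, and both the ordering cone and the cone $K$ of weights are closed and pointed. A conjecture of Kogut, Manzo and Nechay on this subject is false as stated. We replace its hypothesis by *stable solvability*: efficient solutions exist under every continuous perturbation and every closed constraint. For uniformly continuous mappings on weakly compact convex subsets of separable Banach spaces, the conjecture in this form holds if and only if $K$ has a weakly compact base. For every other $K$ there is a smooth Lipschitz counterexample on the Hilbert ball.

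For bounded mappings from a compact metric space into $\mathbb R^m$, we also give a necessary and sufficient condition for all continuous perturbations to have weakly minimal solutions. Under this condition some weighted sum has a summable defect of semicontinuity. For the componentwise order, the total defect is at most $O(\sqrt m)$ times the largest jump, and this order is optimal.

**Key words.** Vector optimization problem, efficient solutions, scalarization, cone of semicontinuity, weakly compact base, vector balancing.

## 1. Introduction

A bounded real function on a compact metric space is lower semicontinuous exactly when all its continuous perturbations attain their minima. In vector optimization much less than semicontinuity of each criterion is needed. One lower semicontinuous weighted sum with a strictly positive weight already yields efficient solutions of all perturbed problems. This paper is about the converse: must a problem that remains solvable under perturbations have a semicontinuous weighted sum?

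The question comes from Kogut, Manzo and Nechay [15]. They introduced $(\Lambda,\tau)$-efficient solutions, which depend on a topology $\tau$ on the objective space, together with a weakened property of lower semicontinuity. They also introduced the *cone of semicontinuity* $K_f^\sigma$, formed by the weights $\lambda\in K$ for which $\langle f(\cdot),\lambda\rangle$ is lower semicontinuous. They showed that this cone can be trivial for an unbounded mapping with their property, and conjectured that it is nontrivial for bounded ones [15, end of Section 4].

Example 1 below disproves the conjecture. The reason is simple: the hypothesis holds automatically when the image is a compact set of mutually incomparable points. Such a coincidence does not survive perturbation. We therefore consider *stably solvable* mappings, which have $(\Lambda,\tau)$-efficient solutions on every closed subset after every continuous perturbation.

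Our main result, Theorem 4, determines the ordered duals of separable Banach spaces in which stable solvability implies the conjectured conclusion.

- If $K$ has a weakly compact base, every bounded stably solvable mapping on a compact metric space has a nontrivial weighted sum that is lower semicontinuous outside a countable set. The exceptional set is empty for a uniformly continuous mapping on a weakly compact convex subset of a separable Banach space.
- If $K$ has no such base, there is a smooth, Lipschitz, stably solvable mapping on the Hilbert ball with $K_f^\sigma=\{0\}$. This case includes the natural orders of $\ell^p$ and $L^p(0,1)$, $1<p\le\infty$. The direct method still solves all perturbations of this mapping, but through nonlinear scalarizations.

The positive part rests on an inequality for sums of jumps of $f$ at distinct points, which we call cyclic lower semicontinuity. For a norm-compact set of weights, Theorem 1 shows that this inequality is the exact hypothesis of a Weierstrass theorem stable under continuous perturbations. This covers weakly minimal solutions in finite dimensions, and a class of properly efficient solutions in general. Theorems 2 and 3 derive weighted sums from the inequality. For $(\Lambda,\tau)$-efficiency itself we obtain a necessary and a sufficient condition on the jumps, and do not claim that they coincide. Unbounded mappings are not considered.

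The standard existence theorems assume some form of cone semicontinuity; see [12, 16] and, for weaker hypotheses with solid cones, [10]. The necessary and sufficient conditions in [13] concern a different difficulty, namely the behavior at infinity of one finite-dimensional problem. Weighted sums without semicontinuity are studied in [14], where the subject is generic uniqueness of the limiting objective vector. In game theory, semicontinuity of the sum of the payoffs and reciprocal semicontinuity [17] are counterparts of the two hypotheses compared in [15].

Several ideas are borrowed from other subjects. Our scalarizing functions are built from chains, as in Rockafellar's theorem on cyclic monotonicity [18]. The passage from sums of jumps to a weight follows the core equivalence arguments of Debreu and Scarf [6] and Anderson [3]. The negative part exploits the failure of the Steinitz lemma in infinite dimensions, a phenomenon also behind Banaszczyk's discrete weakly dense subgroups [4].

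## 2. Notation and Preliminaries

Let $V\ne\{0\}$ be a separable real Banach space, let $Y=V^*$, and let $\tau$ be the weak-∗ topology. The balls $Y_R=\{y:\|y\|\le R\}$ are $\tau$-compact and metrizable. Let $K\subset V$ be a closed convex pointed cone whose dual cone
$$\Lambda=\{y\in Y:\langle y,\lambda\rangle\ge0\ \text{ for all }\lambda\in K\}$$
is also pointed. We write $y\le_\Lambda z$ if $z-y\in\Lambda$, and $y<_\Lambda z$ if moreover $y\ne z$. Monotonicity of functions on $Y$ refers to these relations. Put
$$K^\sharp=\{\lambda\in K:\langle y,\lambda\rangle>0\ \text{ for all }y\in\Lambda\setminus\{0\}\}.$$

Fix a sequence $\{\kappa_i\}$ that is dense in $\{\lambda\in K:\|\lambda\|\le1\}$. Since $\Lambda$ is pointed, $\sum2^{-i}\kappa_i\in K^\sharp$. As $K+K^\sharp\subset K^\sharp$, the set $K^\sharp$ is dense in $K$. Since $K$ is closed and pointed, the same construction with a $\tau$-dense sequence in $\Lambda\cap Y_1$ gives $e\in\Lambda$ that is strictly positive on $K\setminus\{0\}$. We normalize $\|e\|=1$ and set
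$$B=\{\lambda\in K:\langle e,\lambda\rangle=1\}.$$

**Remark 1.** The map $\lambda\mapsto\lambda/\langle e,\lambda\rangle$ is weakly continuous on $K\setminus\{0\}$. Hence $K$ has a weakly compact base if and only if $B$ is weakly compact. This always holds in finite dimensions. For reflexive $V$ it means that $\Lambda$ has nonempty norm interior. It fails when $K$ contains a basic sequence, because the only possible weak cluster point of a basic sequence is $0\notin B$. In particular, it fails for the natural cones of $c_0$, $\ell^p$ and $L^p(0,1)$, $1\le p<\infty$.

Throughout, $(X_\partial,\sigma)$ is a nonempty compact metrizable space and $f:X_\partial\to Y$ is bounded in norm. A *perturbation* is a continuous mapping $g:(X_\partial,\sigma)\to(Y,\tau)$. It is bounded by the uniform boundedness principle.

By the *uniformly continuous case* we mean the following situation: $X_\partial$ is a weakly compact convex subset of a separable Banach space $X$, $\sigma$ is the weak topology, and $f$ is uniformly continuous for the norms of $X$ and $Y$.

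Let $L(f,x)$ be the set of $\tau$-limits of sequences $f(x_k)$ with $x_k\to x$ in $(X_\partial,\sigma)$. Write $f_\lambda=\langle f(\cdot),\lambda\rangle$.

**Definition 1** (see [15]). A point $x\in C\subset X_\partial$ is a *$(\Lambda,\tau)$-efficient solution* for $f$ on $C$ if no $y\in\operatorname{cl}_\tau f(C)$ satisfies $y<_\Lambda f(x)$. The *cone of semicontinuity* of $f$ is
$$K_f^\sigma=\{\lambda\in K: f_\lambda\text{ is lower }\sigma\text{-semicontinuous on }X_\partial\}.$$

The $(\Lambda,\sigma\times\tau)$-lower semicontinuity of [15] requires the following at each $x$. If $L(f,x)$ contains a minimal element of $\operatorname{cl}_\tau f(X_\partial)$, then $f(x)$ is such an element. Otherwise, $f(x)$ is minimal in $L(f,x)$. This property holds at efficient solutions and at points of continuity.

**Definition 2.** The *jumps* of $f$ at $x$ are the elements of $J_f(x)=L(f,x)-f(x)$. The *defect* of $f_\lambda$ at $x$ is
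$$\delta_\lambda(x)=\sup_{d\in J_f(x)}\bigl(-\langle d,\lambda\rangle\bigr).$$

We have $0\in J_f(x)$, and $J_{f+g}=J_f$ for every perturbation $g$. By compactness of balls, $\delta_\lambda$ is the difference between $f_\lambda$ and its lower semicontinuous envelope. Thus $f_\lambda$ is lower semicontinuous at $x$ exactly when $\delta_\lambda(x)=0$.

**Example 1.** Let $X_\partial$ be the unit ball of $\ell^2$ with the weak topology, and let $K=\Lambda=\mathbb R^2_+$. Put
$$t(x)=\sum_j(-1)^jx(j)^2,\qquad f(x)=\bigl(t(x),-t(x)^3\bigr).$$
The image is compact and its points are mutually incomparable. So every point is efficient, and $f$ is $(\Lambda,\sigma\times\tau)$-lower semicontinuous. Multiples of the unit vectors $\mathbf e_j$ show that $J_f(0)=\{(s,-s^3):|s|\le1\}$. The odd polynomial $\lambda_1s-\lambda_2s^3$ is nonnegative on $[-1,1]$ only if $\lambda=0$. Hence $K_f^\sigma=\{0\}$, contrary to the conjecture in [15].

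**Definition 3.** The mapping $f$ is *stably solvable* if, for every perturbation $g$ and every nonempty closed $C\subset X_\partial$, the mapping $f+g$ has a $(\Lambda,\tau)$-efficient solution on $C$.

We use the direct method in the following form.

**Lemma 1.** *Let $h:X_\partial\to Y$ be bounded, and let $\Phi:Y\to\mathbb R$ be $\tau$-continuous on balls. Suppose that*
$$\Phi(h(x)+d)\ge\Phi(h(x))\qquad\text{for all }x\in X_\partial,\ d\in J_h(x).$$
*Then $\Phi\circ h$ is lower semicontinuous. If $\Phi$ is strictly increasing, then $h$ has a $(\Lambda,\tau)$-efficient solution on every nonempty closed $C\subset X_\partial$.*

*Proof.* Given $x_k\to x$, pass to a subsequence that realizes $\liminf\Phi(h(x_k))$ and along which $h(x_k)$ is $\tau$-convergent. This gives the first assertion. If $x^*$ minimizes $\Phi\circ h$ on $C$, then $\Phi\ge\Phi(h(x^*))$ on $\operatorname{cl}_\tau h(C)$. This gives the second. ∎

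In particular, $f$ is stably solvable whenever $K_f^\sigma\cap K^\sharp\ne\emptyset$.

## 3. Cycles of jumps and existence of efficient solutions

A *cycle* of $f$ is a family $(x_i,d_i)_{i=1}^n$, $n\ge1$, with distinct points $x_i$ and nonzero jumps $d_i\in J_f(x_i)$. Its *sum* is $d_1+\dots+d_n$. With each cycle we associate the vectors
$$c=-\frac1n\sum_{i=1}^nd_i,\qquad a_1=0,\qquad a_{i+1}=a_i+d_i+c. \tag{3.1}$$
Then $a_{n+1}=a_1$, and we put $x_{n+1}=x_1$.

**Lemma 2.** *For every cycle there are a nonempty closed set $C$ and a perturbation $g$ such that $h=f+g$ has the following property: for each $x\in C$ there are $x'\in C$ and $t>0$ with $h(x')=h(x)-tc$. In particular, no cycle of a stably solvable mapping has its sum in $-\Lambda\setminus\{0\}$.*

*Proof.* Choose $x_i^k\to x_i$ with $f(x_i^k)\xrightarrow{\tau}f(x_i)+d_i$. Since $d_i\ne0$, we may assume that all the points $x_i$, $x_i^k$ $(k\ge1)$ are distinct. They form a closed set $C$. Define
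$$h(x_i)=a_i,\qquad h(x_i^k)=a_i+d_i+\frac c{k+1}.$$
Then $h-f$ is $\tau$-continuous on $C$. By Dugundji's theorem [7], a continuous map from a closed subset of a metric space into a locally convex space extends continuously. So $h-f$ extends to a perturbation $g$. For $x=x_i^k$ take $x'=x_i^{k+1}$, and for $x=x_{i+1}$ take $x'=x_i^1$. ∎

By a *set of weights* we mean a nonempty weakly compact convex set $Q\subset B$. For such a set put
$$q(y)=\max_{\mu\in Q}\langle y,\mu\rangle,\qquad\|y\|_Q=\max_{\mu\in Q}|\langle y,\mu\rangle|.$$
The function $q$ is a Gerstewitz functional [9]. It is sublinear and nondecreasing, and $q(y+te)=q(y)+t$.

**Definition 4.** A point $x\in C$ is *$Q$-efficient* for $h$ on $C$ if $q(h(x')-h(x))\ge0$ for all $x'\in C$. The mapping $f$ is *$Q$-cyclically lower semicontinuous* if
$$q(d_1+\dots+d_n)\ge0\quad\text{whenever }d_i\in J_f(x_i)\text{ and }x_1,\dots,x_n\text{ are distinct.} \tag{3.2}$$

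**Remark 2.** (a) Suppose that $B$ is weakly compact and take $Q=B$. Then $\{q<0\}=-\operatorname{int}\Lambda$, with the interior taken in norm. So the $B$-efficient points are the weakly minimal solutions. By Lemma 2, every stably solvable mapping is $B$-cyclically lower semicontinuous.

(b) Suppose that $Q$ is norm compact. Bounded $\tau$-convergent sequences then converge in $\|\cdot\|_Q$, so $q$ is $\tau$-continuous on balls. If also $Q\subset K^\sharp$, then $q<0$ on $-\Lambda\setminus\{0\}$. In this case every $Q$-efficient point of a bounded mapping is $(\Lambda,\tau)$-efficient, and it is properly efficient in the sense of Henig [11].

**Theorem 1.** *Let $X_\partial$ be compact and metrizable, let $f:X_\partial\to Y$ be bounded, and let $Q$ be a norm-compact set of weights. The following are equivalent.*

1. *For every perturbation $g$, the mapping $f+g$ has a $Q$-efficient point on $X_\partial$.*
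2. *The mapping $f$ is $Q$-cyclically lower semicontinuous.*
3. *For every perturbation $g$ there is $\Phi:Y\to\mathbb R$ such that $\Phi\circ(f+g)$ is lower semicontinuous and*
$$\Phi(y)-\Phi(y')\le q(y-y')\qquad\text{for all }y,y'\in Y. \tag{3.3}$$

*If these conditions hold and $Q\subset K^\sharp$, then $f$ is stably solvable.*

*Proof.* **Step 1: 1 implies 2.** Suppose that a cycle violates (3.2), so that $q(-c)<0$ in (3.1). Choose a perturbation $g_0$ for which $h_0=f+g_0$ satisfies $h_0(x_i)=a_i$ for all $i$. Put
$$E=\{x_1,\dots,x_n\},\qquad L=\bigcup_iL(h_0,x_i),\qquad\rho(x)=\max\Bigl\{0,\inf_{\xi\in L}q(\xi-h_0(x))\Bigr\}.$$
The function $\rho$ is bounded. If $\operatorname{dist}(z_k,E)\to0$, a subsequence of $h_0(z_k)$ is $\tau$-convergent to a point of $L$. Therefore
$$\rho^*(t):=\sup\{\rho(x):\operatorname{dist}(x,E)\le t\}\to0\quad\text{as }t\to0.$$
The function $\omega(t)=t+t^{-1}\int_t^{2t}\rho^*(s)\,ds$, with $\omega(0)=0$, is continuous and exceeds $\rho^*(t)$ for $t>0$. Set
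$$h=h_0+\omega(\operatorname{dist}(\cdot,E))\,e.$$
Then $h-f$ is a perturbation and $L\subset\operatorname{cl}_\tau h(X_\partial)$.

For every $x$ there is $\xi\in L$ with $q(\xi-h(x))<0$. For $x\notin E$ this follows from the choice of $\omega$, and for $x=x_{i+1}$ we take $\xi=a_i+d_i$. Since $q$ is $\tau$-continuous on balls, $\xi$ can be replaced by a value of $h$. Thus $h$ has no $Q$-efficient point.

**Step 2: 2 implies 3.** Let $h=f+g$ and define
$$\Phi(y)=\inf\Bigl\{q(y-h(x_1))+\sum_{i=1}^{n-1}q\bigl(h(x_i)+d_i-h(x_{i+1})\bigr)\Bigr\}.$$
The infimum is over all $n\ge1$, all $x_i\in X_\partial$, not necessarily distinct, and all $d_i\in J_f(x_i)$.

We check that $\Phi$ is finite. If a point is repeated, choose $i<j$ with $x_i=x_j$ and $x_i,\dots,x_{j-1}$ distinct. The terms with indices $i,\dots,j-1$ add up to at least $q(d_i+\dots+d_{j-1})\ge0$. Deleting them leaves an admissible expression whose value is no larger. So we may assume that all the points are distinct. By sublinearity and (3.2), the expression is then at least
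$$q\Bigl(y-h(x_n)+\sum_{i<n}d_i\Bigr)\ge-q(h(x_n)-y),$$
which is bounded below for fixed $y$.

Sublinearity gives (3.3), so $\Phi$ is $\tau$-continuous on balls. Placing $(x,d)$ at the beginning of a chain shows that $\Phi(h(x))\le\Phi(h(x)+d)$ for $d\in J_f(x)$. Lemma 1 now applies.

**Step 3: the remaining assertions.** Assume 3. By (3.3), a minimizer of $\Phi\circ(f+g)$ on a nonempty closed set is $Q$-efficient on that set. This gives 1. Together with Remark 2(b), it also gives the last assertion. ∎

## 4. Scalarization of stably solvable problems by weighted sums

We use the minimax theorem [8] in the following form. If $Q$ is a set of weights and $Z\subset Y$ is nonempty and convex, then
$$\max_{\lambda\in Q}\inf_{z\in Z}\langle z,\lambda\rangle=\inf_{z\in Z}q(z). \tag{4.1}$$
Condition (3.2) allows each point to be used only once, so it does not directly control convex combinations of jumps. The next lemma shows that this restriction matters at only countably many points.

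**Lemma 3.** *If $f$ is $Q$-cyclically lower semicontinuous for a set of weights $Q$, then there is $\lambda\in Q$ such that $\{x:\delta_\lambda(x)>0\}$ is at most countable.*

*Proof.* Since $V$ is separable, $Q$ is weakly metrizable and $C(Q)$ is separable. So the topology of the seminorm $\|\cdot\|_Q$ has a countable base. Let $E$ be the union of all the finite sets of the form $\{x:J_f(x)\cap O\ne\emptyset\}$, with $O$ in this base. Then $E$ is at most countable, and we may assume that $E\ne X_\partial$.

Put $D=\bigcup_{x\notin E}J_f(x)$. Every neighborhood of an element of $D$ meets $J_f(x)$ for infinitely many $x$. Hence any finite sum of elements of $D$, with repetitions allowed, is a $\|\cdot\|_Q$-limit of sums of jumps at distinct points. So $q\ge0$ on such sums. By homogeneity and continuity, $q\ge0$ on $\operatorname{conv}D$. By (4.1), some $\lambda\in Q$ is nonnegative on $D$. ∎

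**Lemma 4.** *In the uniformly continuous case, let $\omega$ be the modulus of continuity of $f$. If $d\in J_f(x)$, $z\in X_\partial$ and $0\le t\le1$, then there is $d'\in J_f((1-t)x+tz)$ with*
$$\|d'-d\|\le2\omega(t\operatorname{diam}X_\partial).$$
*Consequently, for each $\lambda$ the set $\{x:\delta_\lambda(x)>0\}$ is empty or uncountable.*

*Proof.* Let $x_k\to x$ weakly with $f(x_k)\xrightarrow{\tau}f(x)+d$. Pass to a subsequence along which $f((1-t)x_k+tz)$ is $\tau$-convergent. The estimate follows from the $\tau$-lower semicontinuity of the norm.

If $\delta_\lambda(x)>0$, then $X_\partial$ contains a point $z\ne x$. By the estimate, $\delta_\lambda((1-t)x+tz)>0$ for all small $t$. ∎

**Theorem 2.** *In the uniformly continuous case, let $Q$ be a set of weights. Then $K_f^\sigma\cap Q\ne\emptyset$ if and only if $f+g$ has a $Q$-efficient point on every nonempty closed $C\subset X_\partial$ for every perturbation $g$. If $\dim Y<\infty$, it suffices to consider bounded linear operators $g:X\to Y$.*

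*Proof.* If $\lambda\in K_f^\sigma\cap Q$, then $(f+g)_\lambda$ attains its minimum on $C$, and any minimizer is $Q$-efficient.

Suppose that $K_f^\sigma\cap Q=\emptyset$. By Lemmas 3 and 4, there is a cycle with $q(-c)<0$. Lemma 2 then gives $C$ and $g$ with no $Q$-efficient point.

It remains to find a linear $g$ when $\dim Y<\infty$. Since $f$ has a nonzero jump, the span of $X_\partial$ is infinite-dimensional. Choose successively $z_i\in X_\partial$ outside the span of $x_1,\dots,x_n,z_1,\dots,z_{i-1}$. Apply Lemma 4 to each pair $x_i,z_i$ with a small $t>0$, and discard any zero jumps. We obtain a cycle, denoted as before, with $q(-c)<0$ and linearly independent points $x_i$.

Choose a bounded linear $T$ such that $h_0=f+T$ satisfies $h_0(x_i)=a_i$. Choose weakly null sequences $v_i^k$ with $x_i+v_i^k\in X_\partial$ and $h_0(x_i+v_i^k)\to a_i+d_i$. Put
$$\varepsilon_k=\max_i\|h_0(x_i+v_i^k)-a_i-d_i\|_Q,$$
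so that $\varepsilon_k\to0$. None of the sequences $v_i^k$ is norm null, because $d_i\ne0$.

Let $S=\operatorname{span}\{x_1,\dots,x_n\}$. In the Banach space $S^\perp\subset X^*$ consider the closed sets
$$A_{i,j}=\{\zeta:\zeta(v_i^k)\le\varepsilon_k\ \text{ for all }k\ge j\}.$$
If $A_{i,j}$ contained a ball with center $\zeta_0$ and radius $r>0$, we would have
$$r\operatorname{dist}(v_i^k,S)\le\varepsilon_k-\zeta_0(v_i^k)\to0.$$
But a weakly null sequence approaching a finite-dimensional subspace is norm null. Hence each $A_{i,j}$ has empty interior, and by Baire's theorem some $\zeta\in S^\perp$ belongs to none of them.

Let $C$ consist of the points $x_i$ and of those points $x_i+v_i^k$ for which $\zeta(v_i^k)>\varepsilon_k$. There are infinitely many such $k$ for each $i$, and $C$ is weakly closed. For $h=h_0+\zeta(\cdot)e$ we have $a_i+d_i\in\operatorname{cl}h(C)$. At the points of $C$,
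$$q\bigl(a_i+d_i-h(x_i+v_i^k)\bigr)\le\varepsilon_k-\zeta(v_i^k)<0,\qquad q\bigl(a_i+d_i-h(x_{i+1})\bigr)=q(-c)<0.$$
Thus $h$ has no $Q$-efficient point on $C$. ∎

Without uniform continuity the exceptional set may be nonempty. In finite dimensions the total defect on this set can be bounded.

We need the following balancing result. Let $A_1,\dots,A_n$ be subsets of the unit ball of an $m$-dimensional normed space, with $0\in\sum\operatorname{conv}A_i$. Then there are $v_i\in A_i$ with $\|\sum v_i\|\le\beta$. One can take $\beta=m$ for every norm (Bárány and Grinberg [5]). For the maximum norm one can take $\beta=\gamma\sqrt m$ with an absolute constant $\gamma$ (Ambrus and Bozzai [2], extending Spencer [19]).

**Theorem 3.** *Let $\dim Y=m<\infty$, let $X_\partial$ be compact and metrizable, and let $f$ be bounded and $Q$-cyclically lower semicontinuous. Put $M=\sup\{\|d\|_B:d\in J_f(x),\ x\in X_\partial\}$. Then there is $\lambda\in Q$ with*
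$$\sum_{x\in X_\partial}\delta_\lambda(x)\le2mM.$$
*If $\Lambda=\mathbb R^m_+$ and $e=(1,\dots,1)$, the right-hand side can be replaced by $2\gamma\sqrt m\,M$. These conclusions hold with $Q=B$ for every bounded stably solvable $f$.*

*Proof.* Let $A\subset X_\partial$ be finite, and put $Z=\sum_{x\in A}\operatorname{conv}J_f(x)$. Write $z\in Z$ as $\sum z_x$ with $z_x\in\operatorname{conv}J_f(x)$. The sets $J_f(x)-z_x$ lie in the $\|\cdot\|_B$-ball of radius $2M$, and their convex hulls contain $0$. Hence there are $d_x\in J_f(x)$ with $\|\sum d_x-z\|_B\le2\beta M$. By (3.2), $q(z)\ge-2\beta M$.

By (4.1), the closed set
$$\Bigl\{\lambda\in Q:\sum_{x\in A}\delta_\lambda(x)\le2\beta M\Bigr\}$$
is nonempty. These sets decrease as $A$ grows, so by compactness they have a common point. For the orthant, $\|\cdot\|_B$ is the maximum norm. The last assertion follows from Remark 2(a). ∎

**Example 2** (the exceptional set can be infinite for every weight). Let $\Lambda=\mathbb R^2_+$. Put $d_k=10^{-k}(1,-2)$ for odd $k$ and $d_k=10^{-k}(-2,1)$ for even $k$. On $[0,1]$ define $f(1/k)=-d_k$, and $f=0$ elsewhere. The only nonzero jumps are the vectors $d_k$ at the points $1/k$.

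Take $Q=\operatorname{conv}\{(0.9,0.1),(0.1,0.9)\}\subset K^\sharp$. The sum of a cycle with least index $k$ satisfies $q\ge10^{-k}(0.7-2/9)>0$. By Theorem 1, $f$ is stably solvable. However, every nonzero $\lambda\in K$ is negative on $(1,-2)$ or on $(-2,1)$. So $f_\lambda$ fails to be lower semicontinuous at infinitely many points.

**Example 3** (the order $\sqrt m$ is optimal). Let $m\ge2$, $\Lambda=\mathbb R^m_+$ and $e=(1,\dots,1)$. Let $n$ be the largest power of $2$ with $2(n-1)\le m$, so that $n>m/4$. Take a Hadamard matrix of order $n$ whose first row consists of ones, and delete this row. Call the result $H$, with columns $H_j$. Put $s_j=1$ for $j\le n/2$ and $s_j=2$ otherwise, and set
$$b_j=s_j(H_j,-H_j,0,\dots,0)\in\mathbb R^m,\qquad d_j=b_j-\frac{e}{4\sqrt n}.$$
On $[0,1]$ define $f(1/j)=-d_j$ for $j\le n$, and $f=0$ elsewhere. Then $M\le3$.

For $I\subset\{1,\dots,n\}$ let $v_j=s_j$ for $j\in I$ and $v_j=0$ otherwise. Let $\bar v$ be the mean of the $v_j$. At least $|I|/2$ of the pairs $(v_j,v_{j+n/2})$ have entries differing by at least $1$. Hence
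$$\|Hv\|_\infty^2\ge\frac1n\|Hv\|_2^2=\sum_j(v_j-\bar v)^2\ge\frac{|I|}4.$$
For $Q=\frac12B+\frac1{2m}(1,\dots,1)\subset K^\sharp$ this gives
$$q\Bigl(\sum_{j\in I}d_j\Bigr)=\frac12\|Hv\|_\infty-\frac{|I|}{4\sqrt n}\ge0.$$
So $f$ is stably solvable. On the other hand, $\sum b_j/s_j=0$. Therefore, for every $\lambda\in B$,
$$\sum_x\delta_\lambda(x)\ge-\sum_j\frac{\langle d_j,\lambda\rangle}{s_j}=\frac{3\sqrt n}{16}\ge\frac{\sqrt m\,M}{32}.$$

## 5. Objective spaces in which weighted sums suffice

In infinite dimensions a nonlinear scalarization can be unaffected by jumps that defeat every weighted sum. We begin with an explicit instance.

**Example 4.** Let $Y=V=\ell^2$, with coordinates indexed by $j\ge0$ and with the natural order. Put
$$\psi(t)=t-\frac{\sin2\pi t}{2\pi},\qquad\Phi(y)=y(0)+\sum_{j\ge1}\frac{\psi(y(j))}{\sqrt j},\qquad d_j=\mathbf e_j-\frac{\mathbf e_0}{\sqrt j}\quad(j\ge1).$$
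The function $\psi$ is strictly increasing, $|\psi(t)|\le\pi t^2$, and $\psi(t+1)=\psi(t)+1$. So $\Phi$ is strictly increasing and weakly continuous on balls, and $\Phi(y\pm d_j)=\Phi(y)$. By Lemma 1, *every* mapping with values in the weakly compact set $\{0,\pm d_1,\pm d_2,\dots\}$ is stably solvable.

Let $f$ vanish at the irrational points of $[0,1]$, take its values in this set, and take each value $\pm d_j$ on a dense set of rationals. No nonzero $\lambda\in\ell^2$ annihilates all the $d_j$. Hence, for every $\lambda\ne0$, the function $f_\lambda$ fails to be lower semicontinuous at every irrational point.

For a general cone there are no coordinates to work with. The next two lemmas replace them.

**Lemma 5.** *Suppose that $B$ is not weakly compact. Then there are $\lambda_k\in B\cap K^\sharp$ and $w_n\in Y$ $(k,n\ge1)$ such that:*

1. *the subspace $N_1=\{y:\langle y,\lambda_k\rangle=0\text{ for all }k\}$ is infinite-dimensional;*
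2. *$\langle w_n,\lambda_k\rangle=1$ whenever $n\le k$;*
3. *for every $\lambda\in V\setminus\{0\}$ there is $n$ with $\langle w_n,\lambda\rangle<0$.*

*Proof.* We use the Kadec–Pełczyński criterion [1, Theorem 1.5.6]. If a bounded set at positive distance from $0$ contains no basic sequence, then its weak closure is weakly compact and does not contain $0$.

Apply this to $S=\{\lambda\in K^\sharp:\|\lambda\|=1\}$. The weak closure of $S$ lies in $K$ and contains all unit vectors of $K$. If $S$ contained no basic sequence, then $B$ would be the image of a weakly compact set under $\lambda\mapsto\lambda/\langle e,\lambda\rangle$, which is impossible. So $S$ contains a basic sequence. Keep its even-numbered terms and rescale them into $B$. The resulting sequence $\{\lambda_k\}$ is basic, and its closed span has infinite codimension. This proves 1.

Let $N_n$ be the annihilator of $\{\lambda_k:k\ge n\}$. The closed spans of the tails of a basic sequence have intersection $\{0\}$. Hence the open sets
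$$\{\lambda:\langle e+z,\lambda\rangle<0\},\qquad z\in\bigcup_nN_n,$$
cover $V\setminus\{0\}$. By separability, countably many of them suffice. The spaces $N_n$ increase. So, inserting zeros where necessary, we can list the corresponding vectors as $z_n\in N_n$. Take $w_n=e+z_n$. ∎

The following lemma is the central step. It gives vectors with sum zero, each of which raises the same monotone function throughout a prescribed ball.

**Lemma 6.** *Let $N\subset Y$ be an infinite-dimensional closed subspace annihilated by some $\mu\in K^\sharp$, and let $R>0$. Then there are nonempty finite sets $U\subset N\cap Y_1$ and $F\subset K$, and a nondecreasing, Lipschitz, $\tau$-continuous function $\varphi:Y\to\mathbb R$, such that $\sum_{u\in U}u=0$ and*
$$\varphi(y+u)\ge\varphi(y)+1\qquad(y\in Y_R,\ u\in U), \tag{5.1}$$
$$\varphi(y+z)=\varphi(y)\qquad(y\in Y,\ z\in F^\perp). \tag{5.2}$$

*Proof.* **Step 1: the set $U$.** Fix an integer $r>32R^2$. By Dvoretzky's theorem [1], there is a linear map $T:\mathbb R^{2r}\to N$ with $\frac12\|a\|_2\le\|Ta\|\le\|a\|_2$. Write $\mathbf 1=(1,\dots,1)$ and put
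$$U=\Bigl\{T\Bigl(\mathbf e_j-\frac{\mathbf 1}{2r}\Bigr):1\le j\le2r\Bigr\}.$$
These vectors lie in $Y_1$ and add up to $0$. A sum of $r$ of them, with repetitions allowed, has the form $T(\nu-\frac12\mathbf 1)$ with $\nu\in\mathbb Z^{2r}$. Therefore
$$\|u_1+\dots+u_r\|\ge\frac{\sqrt{2r}}4>2R\qquad\text{for all }u_1,\dots,u_r\in U. \tag{5.3}$$

**Step 2: there are no infinite chains in $Y_R$.** Suppose that $y_i\in Y_R$ and $u_i\in U$ satisfy
$$b_i:=y_{i+1}-y_i-u_i\in\Lambda\qquad\text{for all }i\ge1.$$
Since $\mu$ annihilates $U$, we have $\sum_i\langle b_i,\mu\rangle\le2R\|\mu\|$. The sequence $b_i$ is bounded, and all its $\tau$-cluster points lie in $\Lambda\cap\ker\mu=\{0\}$. Thus $b_i\xrightarrow{\tau}0$.

As $U$ is finite, $u_i+\dots+u_{i+r-1}$ equals a fixed vector $v$ for infinitely many $i$. Along these indices $y_{i+r}-y_i\xrightarrow{\tau}v$. Hence $\|v\|\le2R$, which contradicts (5.3).

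**Step 3: a uniform version of Step 2.** Put $p_s(y)=\sum_{j\le s}\max\{\langle y,\kappa_j\rangle,0\}$. These functions are sublinear and $\tau$-continuous. All of them vanish at $y$ exactly when $y\in-\Lambda$.

On the compact space $(Y_R\times U)^{\mathbb N}$ consider the continuous functions
$$c_s=\sum_{i=1}^sp_s(y_i+u_i-y_{i+1}).$$
Their zero sets decrease with $s$ and, by Step 2, have empty intersection. So there are $s$ and $\varepsilon>0$ with $c_s\ge\varepsilon$ everywhere.

**Step 4: the function $\varphi$.** Define
$$\varphi(y)=\sup\Bigl\{n-\frac s\varepsilon\sum_{i=1}^np_s(y_i+u_i-y_{i+1})\Bigr\}.$$
The supremum is over $n\ge1$, $y_1,\dots,y_n\in Y_R$ and $u_1,\dots,u_n\in U$, with $y_{n+1}=y$.

The first $n-1$ terms of the sum contain $\lfloor(n-1)/s\rfloor$ disjoint blocks of $s$ consecutive terms. By Step 3, each block contributes at least $\varepsilon$. So the expression in braces is at most $s$, and $\varphi$ is finite. Sublinearity gives
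$$\varphi(y)-\varphi(y')\le\frac s\varepsilon\,p_s(y-y').$$
Hence $\varphi$ is nondecreasing, Lipschitz and $\tau$-continuous, and (5.2) holds with $F=\{\kappa_1,\dots,\kappa_s\}$.

Finally, a chain ending at $y\in Y_R$ can be prolonged to end at $y+u$. This increases $n$ by one and adds a zero term to the sum, which proves (5.1). ∎

We can now determine exactly when the stable form of the conjecture is true.

**Theorem 4.** *Let $V\ne\{0\}$ be a separable Banach space and let $Y=V^*$ carry the weak-∗ topology. Let $K\subset V$ be a closed convex pointed cone with pointed dual cone $\Lambda$. The following are equivalent.*

- **(a)** *$K$ has a weakly compact base.*
- **(b)** *For every bounded stably solvable mapping $f$ from a compact metrizable space into $Y$, there is $\lambda\in K\setminus\{0\}$ such that $f_\lambda$ is lower semicontinuous at all but countably many points.*
- **(c)** *$K_f^\sigma\ne\{0\}$ for every stably solvable, uniformly norm-continuous mapping $f$ from a weakly compact convex subset of a separable Banach space into $Y$, where $\sigma$ is the weak topology.*

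*If (a) fails, there is a $C^\infty$ mapping $f:\ell^2\to Y$ whose restriction to the closed unit ball is Lipschitz, stably solvable and $(\Lambda,\sigma\times\tau)$-lower semicontinuous. For this restriction, no $f_\lambda$ with $\lambda\in V\setminus\{0\}$ is weakly lower semicontinuous at $0$.*

*Proof.* Remark 2(a) and Lemma 3 show that (a) implies (b). Lemma 4 shows that (b) implies (c). It remains to prove the last assertion, which also gives the implication from (c) to (a). Suppose that (a) fails, and take $\lambda_k$, $w_n$ and $N_1$ from Lemma 5.

**Step 1: the jumps.** For $n=1,2,\dots$ apply Lemma 6 with
$$R=n,\qquad\mu=\lambda_1,\qquad N=N_1\cap F_1^\perp\cap\dots\cap F_{n-1}^\perp.$$
We obtain $U_n$, $F_n$ and $\varphi_n$. Subtracting a constant, we assume that $\varphi_n(0)=0$. Let $M_n\ge1$ be a Lipschitz constant of $\varphi_n$. Translation by an element of $U_n$ changes none of the functionals $\lambda_k$ and none of the functions $\varphi_i$ with $i<n$.

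Put $\theta_0=1$ and define recursively
$$\eta_n=\frac{\theta_{n-1}}{2^{n+1}M_n},\qquad\theta_n=\frac{\eta_n}{2\|w_n\|\bigl(1+\max_{k\le n}\|\lambda_k\|\bigr)}. \tag{5.4}$$
Since $\|w_n\|\|\lambda_n\|\ge1$, we have $\theta_n\le\eta_n\le\theta_{n-1}/4\le1/4$. Set
$$D_n=U_n+\theta_nw_n,\qquad D=\bigcup_nD_n\subset Y_2.$$
The mean of $D_n$ is $\theta_nw_n$. By Lemma 5,
$$\text{every }\lambda\in V\setminus\{0\}\text{ is negative on some element of }D. \tag{5.5}$$

**Step 2: the scalarizing functions.** For $k\ge1$ put
$$\Psi_k=\sum_{i>k}\eta_i\varphi_i,\qquad\Phi_k(y)=\langle y,\lambda_k\rangle+\Psi_k(y).$$
By (5.4), the series converges uniformly on balls, and $\Psi_k$ is Lipschitz with constant $\theta_k/4$. Hence $\Phi_k$ is $\tau$-continuous on balls. It is strictly increasing, because $\lambda_k\in K^\sharp$ and $\Psi_k$ is nondecreasing.

We claim that
$$\Phi_k(y+d)\ge\Phi_k(y)\qquad(y\in Y_k,\ d\in D). \tag{5.6}$$
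Write $d=u+\theta_nw_n$ with $u\in U_n$.

If $n\le k$, the linear part increases by $\theta_n\ge\theta_k$, while $\Psi_k$ decreases by at most $\theta_k/2$.

If $n>k$, first translate by $u$. The linear part and the terms with $k<i<n$ do not change. Since $y\in Y_n$, (5.1) gives
$$\Phi_k(y+u)-\Phi_k(y)\ge\eta_n+\Psi_n(y+u)-\Psi_n(y)\ge\eta_n-\frac{\theta_n}4\ge\frac34\eta_n.$$
The further translation by $\theta_nw_n$ lowers $\Phi_k$ by at most $(1+\|\lambda_k\|)\theta_n\|w_n\|\le\eta_n/2$. This proves (5.6).

**Step 3: joining the jumps to the origin.** Let $\Gamma\subset Y_3$ be the $\tau$-closure of the union of the broken lines
$$[0,e]\cup[e,e+d]\cup[e+d,d],\qquad d\in D.$$
We show that
$$\Phi_k(y+z)\ge\Phi_k(y)\qquad(y\in Y_k,\ z\in\Gamma). \tag{5.7}$$
On the first and third segments this follows from monotonicity and (5.6).

On the middle segment, $z=e+td$ with $0\le t\le1$ and $d\in D_n$. We have $\langle d,\lambda_k\rangle>0$ if $n\le k$, and $|\langle d,\lambda_k\rangle|\le\eta_n/2\le1/8$ if $n>k$. So the linear part increases by at least $7/8$, while $\Psi_k$ decreases by at most $3/4$. The inequality passes to the closure by $\tau$-continuity on balls.

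**Step 4: the mapping.** List the elements of $D$ as $d_1,d_2,\dots$, each occurring infinitely often. Choose $C^\infty$ functions $\alpha,\beta:\mathbb R\to[0,1]$ such that $(\alpha(t),\beta(t))$ equals $(0,0)$ for $t\le3/4$, equals $(0,1)$ for $t\ge1$, and in between moves along the broken line with vertices $(0,0)$, $(1,0)$, $(1,1)$, $(0,1)$. Define
$$f(x)=\sum_{j\ge1}\bigl(\alpha(x(j))\,e+\beta(x(j))\,d_j\bigr),\qquad x\in\ell^2.$$
The sum is locally finite, so $f$ is $C^\infty$.

Let $X_\partial$ be the closed unit ball with the weak topology. A point of $X_\partial$ has at most one coordinate exceeding $3/4$. Hence the derivative of $f$ is bounded on $X_\partial$, so that $f$ is Lipschitz there, and $f(X_\partial)\subset\Gamma$.

If $x(j)>3/4$ for some $j$, then on a weak neighborhood of $x$ in $X_\partial$ only the $j$-th term is present. So $f$ is continuous at $x$ for the weak topology, and $J_f(x)=\{0\}$. At every other point $f(x)=0$, and so $J_f(x)\subset\operatorname{cl}_\tau f(X_\partial)\subset\Gamma$. Thus all jumps of $f$ lie in $\Gamma$.

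**Step 5: conclusion.** Let $g$ be a perturbation, and choose $k$ with $(f+g)(X_\partial)\subset Y_k$. By (5.7), Lemma 1 applies to $h=f+g$ and $\Phi=\Phi_k$. Hence $f$ is stably solvable.

By (5.7) with $y=0$, the origin is a minimal element of $\Gamma$. So every point of $X_\partial$ is either an efficient solution for $f$ or a point of continuity. Hence $f$ is $(\Lambda,\sigma\times\tau)$-lower semicontinuous.

Finally, $\mathbf e_j\to0$ weakly, $f(\mathbf e_j)=d_j$ and $f(0)=0$. Therefore $D\subset J_f(0)$, and (5.5) gives $\delta_\lambda(0)>0$ for every $\lambda\in V\setminus\{0\}$. ∎

Combining Theorem 4 with Remark 1, we obtain the following.

**Corollary 1.** *Under the assumptions of Theorem 4, statements (b) and (c) hold whenever $\dim Y<\infty$. For reflexive $Y$ they hold if and only if $\Lambda$ has nonempty norm interior. They fail for the natural orders of $\ell^1=c_0^*$ and of $\ell^p$ and $L^p(0,1)$, $1<p\le\infty$.*
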